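# Decision rules of logarithmic degree for monotone linear complementarity problems with ellipsoidal uncertainty in the LCP vector

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear complementarity problems (LCPs) of order $n$ with a fixed positive semidefinite matrix and an uncertain vector that is revealed in arbitrarily many stages. The uncertainty set is an ellipsoid, with or without an $\ell_1$-budget $\Gamma$. We assume that some static or affine rule is feasible for an enlarged copy of this set, and we measure errors relative to its worst-case gap. For a fixed enlargement, we prove that exactly feasible polynomial decision rules of degree $O(\varepsilon^{-2}\log(n/\varepsilon))$ match the worst-case gap of arbitrary rules up to an additive error $\varepsilon$. With a budget, the polynomials are in the positive and negative parts of the parameters. The degree does not depend on the number of parameters or stages, on $\Gamma$, or on any condition number. For fixed small $\varepsilon$ and large $n$, it is optimal for ellipsoids up to a universal constant. The same accuracy is reached by a convex counterpart whose size is quasi-polynomial for fixed $\varepsilon$. Both upper bounds carry over to multistage robust linear optimization with right-hand side uncertainty.

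*Keywords:* adjustable robust optimization; linear complementarity problems; ellipsoidal uncertainty sets; polynomial decision rules; traffic equilibrium problems

## 1. Introduction

Equilibria in markets, games, and traffic networks are commonly described by linear complementarity problems (LCPs); see Cottle et al. (2009). Their data are rarely known in advance and often become available gradually, so that some variables have to be fixed early while others can wait.

The robust approach to this situation started with a single point that is feasible in all scenarios and minimizes the worst-case gap (Wu et al., 2011; Xie and Shanbhag, 2016). Krebs and Schmidt (2020) added $\Gamma$-budgets, and Krebs et al. (2022) combined them with ellipsoids. The last paper ends by observing that such a point usually is not an equilibrium and is hard to interpret. It asks for a concept whose solutions exist and have a clear meaning. Biefel et al. (2022) and Biefel and Schmidt (2022) propose affine decision rules that solve the LCP exactly in every scenario. These have a clear meaning, but they fail to exist even for $0\le x\perp x+u\ge0$ with $u\in[-1,1]$. A quantitative question remains: how much adjustability is needed to remove most of the worst-case gap?

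The same question is central in adjustable robust optimization (Ben-Tal et al., 2004). Bertsimas et al. (2011) introduced a hierarchy of polynomial policies for multistage problems and found numerically that low degrees perform very well. We know of no a priori bound for such policies that is free of the number $m$ of uncertain parameters. The closest a priori results are multiplicative bounds for affine and piecewise affine policies in covering problems (Bertsimas and Goyal, 2012; Ben-Tal et al., 2020). For multiple stages and the nonnegative part of the Euclidean ball, Thomä et al. (2023) obtain a factor of order $m^{1/4}$. Our guarantees are additive instead, but they reach any prescribed accuracy and need no sign conditions.

Our results concern a positive semidefinite matrix $M\in\mathbb R^{n\times n}$ and uncertainty in the LCP vector. Suppose that a static or affine rule with worst-case gap $\bar\rho$ stays feasible if the uncertainty set is enlarged by the factor $1+\kappa$, where $0<\kappa\le 1$. Let $\rho_d$ and $\rho_\infty$ be the best worst-case gaps of rules of degree $d$ and of arbitrary rules. First, we prove

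$$\rho_d\le\rho_\infty+\frac{C\bar\rho}{\kappa}\sqrt{\frac{\log(2nd)}{d}}$$

with a universal constant $C$ (Theorem 1). This holds for the ball and, using the positive and negative parts of the parameters as variables, for its intersection with an $\ell_1$-budget. Second, we reach the same accuracy with a convex problem on $(2md)^{O(d)}$ scenarios, however many stages there are (Theorem 2). Third, we show for the ball that the rate is optimal up to a constant if $d$ lies between $\log n$ and a fixed power of $\log n$, and up to a factor $d^{o(1)}$ from there to $n^{1/4}$ (Theorem 3). For the budgeted set, we also rule out a polynomial-time scheme under a complexity hypothesis (Theorem 4).

The proofs draw on several known ideas. Thomä et al. (2023) extend solutions from finitely many scenarios by nonanticipative convex combinations. The quantity $\varepsilon^{-2}\log n$ is familiar from Maurey's empirical method (Pisier, 1981; Barman, 2015) and from the estimation of observables of a quantum state (Huang et al., 2020). Nonnegative polynomial kernels are a standard tool in polynomial optimization (Fang and Fawzi, 2021). We also use pessimistic estimators (Raghavan, 1988), $\ell_2$-sampling with clipping (Clarkson et al., 2012), and block composition of moment-matching distributions (Sherstov, 2013). The main new object is a kernel that is at once nonnegative, polynomial, nonanticipative, supported in the uncertainty set, and accurate independently of $m$.

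Section 2 states the model. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 applies the kernel to traffic equilibria with uncertain costs, and Section 6 concludes.

## 2. Problem statement

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite but not necessarily symmetric, and let $q(u):=q^0+Qu$ with $Q\in\mathbb R^{n\times m}$. The feasible set and the gap function of the LCP $0\le x\perp Mx+q(u)\ge0$ are

$$\mathcal X(u):=\{x\ge0: Mx+q(u)\ge0\},\qquad g(x;u):=x^\top(Mx+q(u)).$$

We use the uncertainty sets of Krebs et al. (2022). For $\Gamma\in[m]:=\{1,\dots,m\}$, they are

$$\mathcal U^2:=\{u\in\mathbb R^m:\|u\|_2\le1\},\qquad \mathcal U^2_\Gamma:=\{u\in\mathcal U^2:\|u\|_1\le\Gamma\},$$

and the nonconvex set $\mathring{\mathcal U}^2_\Gamma$ of all $u\in\mathcal U^2$ with at most $\Gamma$ nonzero entries. Unless stated otherwise, $\mathcal U$ is one of the two convex sets. All three sets contain the unit vectors and are preserved if entries change sign or shrink in absolute value.

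The parameters are revealed in the order $u_1,\dots,u_m$, and variable $j$ is chosen once the first $t_j\in\{0,\dots,m\}$ of them are known. A map $x:\mathcal U\to\mathbb R^n$ is *nonanticipative* if each $x_j$ depends only on $u_1,\dots,u_{t_j}$. It is a *feasible rule* if, in addition, $x(u)\in\mathcal X(u)$ for all $u\in\mathcal U$. Its *worst-case gap* is $\sup_{u\in\mathcal U}g(x(u);u)$.

For $\mathcal U^2$, a function has *degree* $d$ if its components are polynomials of degree at most $d$ in $u$. For $\mathcal U^2_\Gamma$, we use polynomials in the positive and negative parts $u_t^+,u_t^-$, following the splitting of Chen and Zhang (2009). We write $\rho_\infty$ for the infimum of the worst-case gap over all feasible rules, and $\rho_d$ for the infimum over those of degree $d$. Every full-dimensional centered ellipsoid is the image of $\mathcal U^2$ under an invertible lower triangular matrix. This change of variables preserves degrees and nonanticipativity, so correlated ellipsoids are covered as well.

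**Assumption 1.** *There are $\kappa\in(0,1]$ and a nonanticipative affine map $\bar x(u)=x^0+Xu$ with $\bar x(u)\in\mathcal X(u)$ for all $u\in(1+\kappa)\mathcal U$. Its worst-case gap on $\mathcal U$ is denoted by $\bar\rho$.*

Any feasible point of the static counterpart of Krebs et al. (2022) for the enlarged set will do, with $X=0$. Such a point exists whenever $Mx>0$ for some $x\ge0$, and in particular for positive definite $M$.

If all $t_j=0$, we recover the static problem. If all $t_j=m$, Assumption 1 gives $\rho_\infty=0$, because a feasible LCP with a positive semidefinite matrix is solvable (Cottle et al., 2009, Theorem 3.1.2). In between, $\rho_\infty$ is the part of the gap that is forced by the lack of information.

Throughout, $C$ denotes a universal constant whose value may change between occurrences.

## 3. Polynomial rules and finite counterparts

Section 3.1 reduces both upper bounds to the construction of certain kernels. Section 3.2 provides the step that the two constructions share. Sections 3.3 and 3.4 carry them out.

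### 3.1. From kernels to decision rules

Let $r(a):=\max_{u\in\mathcal U}a^\top u$. For a set $\mathcal A$ of at most $N$ nonzero vectors, define the seminorm

$$\|e\|_{\mathcal A}:=\max_{a\in\mathcal A}\frac{|a^\top e|}{r(a)}.$$

It satisfies $\|u\|_{\mathcal A}\le1$ on $\mathcal U$ and $\|e\|_{\mathcal A}\le\|e\|_1$ on $\mathbb R^m$.

A *kernel* assigns to each $u\in\mathcal U$ a probability distribution $(p_w(u))_{w\in\mathcal S}$ on a fixed finite set $\mathcal S\subseteq\mathcal U$. We require that, for each $t$, the distribution of $(w_1,\dots,w_t)$ depends only on $(u_1,\dots,u_t)$. The *error* of the kernel is

$$\sup_{u\in\mathcal U}\sum_{w\in\mathcal S}p_w(u)\|u-w\|_{\mathcal A}.$$

**Lemma 1.** *Suppose that Assumption 1 holds, and let $\mathcal A$ consist of the nonzero rows of $X$ and $R:=MX+Q$. Let $p$ be a kernel with error at most $\delta$. Let $x^w\in\mathcal X(w)$, $w\in\mathcal S$, be nonanticipative in $w$ and satisfy $g(x^w;w)\le\rho$. Then, with $\theta:=\delta/(\kappa+\delta)$,*

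$$x(u):=\bar x(u)+(1-\theta)\sum_{w\in\mathcal S}p_w(u)\bigl(x^w-\bar x(w)\bigr)\tag{1}$$

*is a feasible rule with worst-case gap at most $\rho+3\delta\bar\rho/\kappa$.*

*Proof.* Component $j$ of $x^w-\bar x(w)$ depends only on $w_1,\dots,w_{t_j}$. Hence, (1) is nonanticipative.

Put $s^w:=Mx^w+q(w)$ and $\bar s(u):=M\bar x(u)+q(u)=s^0+Ru$. Let $r^X$ and $r^R$ be the vectors obtained by applying $r$ to the rows of $X$ and $R$. Assumption 1 gives $x^0\ge(1+\kappa)r^X$ and $s^0\ge(1+\kappa)r^R$. Thus, for $u\in\mathcal U$,

$$\bar x(u)\ge\kappa r^X,\qquad \bar s(u)\ge\kappa r^R,\qquad (r^X)^\top r^R\le\frac{\bar\rho}{(1+\kappa)^2}\le\frac{\bar\rho}{4\kappa}.\tag{2}$$

Fix $u\in\mathcal U$ and set $\Delta_w:=\|u-w\|_{\mathcal A}\le2$ and $\tilde x^w:=x^w+X(u-w)$. Then

$$x(u)=\theta\bar x(u)+(1-\theta)\sum_wp_w(u)\tilde x^w,\qquad M\tilde x^w+q(u)=s^w+R(u-w).$$

Since $\tilde x^w\ge-\Delta_wr^X$ and $\theta\kappa=(1-\theta)\delta$, we obtain $x(u)\ge(\theta\kappa-(1-\theta)\delta)r^X=0$. The same argument with $r^R$ gives $Mx(u)+q(u)\ge0$.

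As $M$ is positive semidefinite, $(x^w-\bar x(w))^\top(s^w-\bar s(w))\ge0$. Together with (2), this yields

$$\kappa\bigl((x^w)^\top r^R+(s^w)^\top r^X\bigr)\le (x^w)^\top\bar s(w)+(s^w)^\top\bar x(w)\le\rho+\bar\rho.$$

Expanding the product that defines the gap, we get

$$g(\tilde x^w;u)\le\rho+\frac{\Delta_w}{\kappa}(\rho+\bar\rho)+\Delta_w^2\frac{\bar\rho}{4\kappa}\le\rho+\frac{\Delta_w}{\kappa}\Bigl(\rho+\frac32\bar\rho\Bigr).$$

Finally, $g(\cdot\,;u)$ is convex, so

$$g(x(u);u)\le\theta\bar\rho+(1-\theta)\rho+\theta\Bigl(\rho+\frac32\bar\rho\Bigr)=\rho+\frac52\theta\bar\rho.$$

The claim follows from $\theta\le\delta/\kappa$. □

### 3.2. Online reconstruction of a scenario

Our kernels first make noisy observations of the entries of $u$ and then turn them into a scenario $w\in\mathcal U$. The noise may be far larger than $\mathcal U$, and a projection onto $\mathcal U$ would use future observations. We therefore construct $w$ online.

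Fix a set $\mathcal A$ of at most $N$ vectors and an integer $k\ge1$. Put

$$\gamma:=\sqrt{\log(14Nk)/k},\qquad\lambda:=\gamma k,\qquad W:=[-1,1]\cap\tfrac1{mk}\mathbb Z.$$

Note that $1/k\le\gamma$. If $\gamma>1/5$, the kernel that always returns $0$ has error below $5\gamma$. So we may assume $\gamma\le1/5$ in the constructions below.

For $\mathcal U^2$, we use the single *budget function* $\beta(\zeta)=\zeta^2$. For $\mathcal U^2_\Gamma$, we also use $\zeta^+/\Gamma$ and $\zeta^-/\Gamma$. Each budget function satisfies $\sum_t\beta(u_t)\le1$ on $\mathcal U$.

A *feature* is a function $f(u)=\sum_tf_t(u_t)$, together with a function $v_f(u)=\sum_tv_{f,t}(u_t)$, of one of two types:

- *linear:* $f_t(\zeta)=c_t\zeta$ and $v_{f,t}(\zeta)=c_t^2$, where $\|c\|_2\le1$;
- *budget:* $f_t(\zeta)=c_t\beta(\zeta)$ and $v_{f,t}(\zeta)=\beta(\zeta)$, where $\|c\|_\infty\le1$.

In both cases, $v_f\le1$ on $\mathcal U$.

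Each function $u\mapsto a^\top u/r(a)$ is a sum of at most three features. This is clear for $\mathcal U^2$. For $\mathcal U^2_\Gamma$, duality gives a decomposition $a=a'+a''$ with $\|a'\|_2+\Gamma\|a''\|_\infty=r(a)$; compare Theorem 2 of Krebs et al. (2022). The part $a'$ yields a linear feature, and $a''$ yields two budget features. Let $\mathcal F$ consist of these features for all $a\in\mathcal A$, the features $\sum_t\beta(u_t)$, and the negatives of all of them. Then $|\mathcal F|\le14N$.

Let $I$ be $[-1,1]$ or $W$. An *observation scheme* on $I$ consists of distributions $P_\zeta$, $\zeta\in I$, of an observation $\omega$ and of measurable estimates $\hat f_t(\omega)$. The estimates change sign with $f$, and the functions

$$\Phi_{f,t}(\omega,\zeta):=\exp\bigl(\lambda(\hat f_t(\omega)-f_t(\zeta))-\lambda\gamma\, v_{f,t}(\zeta)\bigr)$$

have to satisfy

$$\mathbb E_{\omega\sim P_\zeta}\Phi_{f,t}(\omega,\zeta)\le1,\qquad f\in\mathcal F,\ t\in[m],\ \zeta\in I.\tag{3}$$

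**Lemma 2.** *For every observation scheme, there is a measurable map $(\omega_1,\dots,\omega_m)\mapsto w\in\mathcal U\cap W^m$ with two properties. First, $w_t$ depends only on $\omega_1,\dots,\omega_t$. Second, if $u\in\mathcal U\cap I^m$ and the $\omega_t\sim P_{u_t}$ are independent, then $\mathbb E\|u-w\|_{\mathcal A}\le28\gamma$.*

*Proof.* Start with $Y_{f,0}:=1$. For $t=1,\dots,m$, let $z_t$ be the smallest minimizer over $I$ of the continuous function

$$\zeta\mapsto\sum_{f\in\mathcal F}Y_{f,t-1}\Phi_{f,t}(\omega_t,\zeta),$$

and set $Y_{f,t}:=Y_{f,t-1}\Phi_{f,t}(\omega_t,z_t)$. The unknown value $u_t$ is one of the candidates, so

$$\sum_fY_{f,t}\le\sum_fY_{f,t-1}\Phi_{f,t}(\omega_t,u_t).$$

By independence and (3), it follows that $\mathbb E\sum_fY_{f,m}\le14N$. The products $Z_f:=\prod_t\Phi_{f,t}(\omega_t,u_t)$ also satisfy $\mathbb E\sum_fZ_f\le14N$. By Markov's inequality, the event

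$$\mathcal E:=\Bigl\{\sum_f(Y_{f,m}+Z_f)\le28Nk\Bigr\}$$

has probability at least $1-1/k$.

On $\mathcal E$, we have $Y_{f,m}Z_{-f}\le(14Nk)^2=e^{2\lambda\gamma}$. The estimates cancel in this product:

$$\log(Y_{f,m}Z_{-f})=\lambda\bigl(f(u)-f(z)\bigr)-\lambda\gamma\bigl(v_f(u)+v_f(z)\bigr).$$

Applying this to $f$ and $-f$ gives $|f(u)-f(z)|\le\gamma(3+v_f(z))$. For the feature $f(u)=\sum_t\beta(u_t)$, we have $v_f=f$ and hence $f(z)\le(1+3\gamma)/(1-\gamma)\le2$. Thus $v_f(z)\le2$ for every feature, and

$$|f(u)-f(z)|\le5\gamma\quad\text{for all }f\in\mathcal F\text{ on }\mathcal E.\tag{4}$$

Put $z':=z/(1+10\gamma)$. On $\mathcal E$, (4) implies $\|u-z\|_{\mathcal A}\le15\gamma$ and $z'\in\mathcal U$, and therefore $\|z-z'\|_{\mathcal A}\le10\gamma$.

If $(z'_1,\dots,z'_t,0,\dots,0)\in\mathcal U$, let $w_t$ be $z'_t$ rounded toward zero to the grid $W$. Otherwise, let $w_t:=0$. Once the test fails, it fails at all later times. So $w\in\mathcal U$ always holds, and $w_t$ uses no future observation. On $\mathcal E$, the test never fails and $\|z'-w\|_{\mathcal A}\le1/k$, which gives $\|u-w\|_{\mathcal A}\le26\gamma$. The complement of $\mathcal E$ contributes at most $2/k\le2\gamma$ to the expectation. □

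We will also use the Chernoff bound in the following form. A Poisson variable or a sum of independent Bernoulli variables with mean at most $\mu$ exceeds $3\mu$ with probability at most $e^{-\mu}$.

### 3.3. Polynomial rules

We now use Gaussian and Poisson observations. Their probabilities are not polynomials in $u$. The next lemma shows that the Gaussian density can be truncated without losing nonnegativity or nonanticipativity.

**Lemma 3.** *Let $D:=400k$, and let $H_u(\eta)$ be the Taylor polynomial of degree $D$ in $u$ of*

$$\exp\bigl(\sqrt k\,u^\top\eta-k\|u\|_2^2/2\bigr),\qquad\eta\in\mathbb R^m.$$

*For $\|u\|_2\le1$, the function $H_u$ is a probability density with respect to the standard Gaussian measure. Under this density, the distribution of $\eta_1,\dots,\eta_t$ depends only on $u_1,\dots,u_t$. The distribution of $\eta$ has total variation distance at most $e^{-k}$ from $\mathcal N(\sqrt k\,u,\mathrm{Id})$.*

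*Proof.* The Hermite polynomials are given by $e^{\tau\xi-\tau^2/2}=\sum_j\tau^j\mathrm{He}_j(\xi)/j!$. In multi-index notation,

$$H_u(\eta)=\sum_{|\alpha|\le D}\frac{(\sqrt k\,u)^\alpha}{\alpha!}\prod_t\mathrm{He}_{\alpha_t}(\eta_t).$$

For $j\ge1$, the Gaussian mean of $\mathrm{He}_j$ is zero. Hence $H_u$ integrates to one, and integrating out $\eta_{t+1},\dots,\eta_m$ removes every term that contains one of $u_{t+1},\dots,u_m$.

The remaining claims are trivial for $u=0$. Otherwise, put $\xi:=u^\top\eta/\|u\|_2$ and $\tau:=\sqrt k\|u\|_2\le\sqrt D/20$. Then

$$H_u(\eta)=T_D(\xi):=\sum_{j\le D}\frac{\tau^j\mathrm{He}_j(\xi)}{j!}.$$

Let $|\xi|\le2\sqrt D$. Cauchy's estimate for the generating function on the circle of radius $\sqrt D$ gives $|\mathrm{He}_j(\xi)|/j!\le e^{5D/2}D^{-j/2}$. The omitted terms therefore sum to at most $e^{5D/2}20^{-D}$ in absolute value. On the other hand, $e^{\tau\xi-\tau^2/2}\ge e^{-0.11D}$. Since $\log20>2.99$, we obtain

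$$T_D(\xi)\ge(1-e^{-D/3})\,e^{\tau\xi-\tau^2/2}>0\qquad\text{for }|\xi|\le2\sqrt D.\tag{5}$$

The polynomial $T_D$ has even degree and a positive leading coefficient, so it has a global minimizer $\xi^*$. If $|\xi^*|\le2\sqrt D$, the minimum is positive by (5). Otherwise, we use $T_D'=\tau T_{D-1}$. It gives $T_{D-1}(\xi^*)=0$ and thus $T_D(\xi^*)=\tau^D\mathrm{He}_D(\xi^*)/D!$. The zeros of $\mathrm{He}_D$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{D-1}$. They lie in $[-2\sqrt D,2\sqrt D]$, so the minimum is positive in this case too.

Under $\mathcal N(\sqrt k\,u,\mathrm{Id})$, we have $\xi\sim\mathcal N(\tau,1)$, and $|\xi|>2\sqrt D$ has probability at most $2e^{-D}$. By (5), the total variation distance is at most $e^{-D/3}+2e^{-D}\le e^{-k}$. □

**Proposition 1.** *For every set $\mathcal A$ of at most $N$ nonzero vectors and every $d\ge1$, there is a kernel of degree $d$ with error at most $C\sqrt{\log(2Nd)/d}$.*

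*Proof.* For $d<412$, the kernel that always returns $0$ suffices. Otherwise, let $k:=\lfloor d/412\rfloor$ and $I:=[-1,1]$.

An observation of $\zeta$ consists of independent variables $\eta\sim\mathcal N(\sqrt k\,\zeta,1)$ and $J_\beta\sim\mathrm{Poisson}(k\beta(\zeta))$, one for each budget function. For a linear feature, take $\hat f_t:=c_t\eta/\sqrt k$. Then

$$\log\mathbb E\,e^{\lambda(\hat f_t-f_t(\zeta))}=\frac{\lambda^2c_t^2}{2k}\le\lambda\gamma\,v_{f,t}(\zeta).$$

For a budget feature, take $\hat f_t:=c_tJ_\beta/k$. The same logarithm now equals

$$k\beta(\zeta)\bigl(e^{\gamma c_t}-1-\gamma c_t\bigr)\le k\gamma^2\beta(\zeta)=\lambda\gamma\,v_{f,t}(\zeta).$$

So (3) holds, and Lemma 2 provides a map from observations to $\mathcal U\cap W^m$.

We keep this map but change the distribution of its input. The vector $(\eta_1,\dots,\eta_m)$ is drawn from the density $H_u$. Independently for each $\beta$, we draw $K\sim\mathrm{Poisson}(k)$ and throw $\min\{K,3k\}$ balls independently. Each ball lands in cell $t$ with probability $\beta(u_t)$ and is discarded with the remaining probability. The number of balls in cell $t$ serves as the count $J_\beta$ of the $t$th observation.

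With $K$ balls, these counts would be exactly the independent Poisson variables used above. By Lemma 3 and the Chernoff bound, the new input distribution is thus within total variation distance $4e^{-k}$ of the old one. Moreover, the distribution of the first $t$ observations still depends only on $u_1,\dots,u_t$. The distribution of the output $w$ is therefore a kernel with error at most $28\gamma+8e^{-k}\le31\gamma$.

It remains to bound the degree. The integral of $H_u$ over any fixed measurable set is a polynomial of degree at most $400k$ in $u$. For each $\beta$, the probability of a given count vector is a polynomial of degree at most $3k$ in the numbers $\beta(u_t)$. Each $p_w(u)$ is a finite sum of products of such factors, so its degree is at most $400k+6k+3k+3k\le d$. □

**Theorem 1.** *Let $M$ be positive semidefinite, let $\mathcal U$ be $\mathcal U^2$ or $\mathcal U^2_\Gamma$, and suppose that Assumption 1 holds. Then, for all $t_1,\dots,t_n$ and all $d\ge1$,*

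$$\rho_\infty\le\rho_d\le\rho_\infty+\frac{C\bar\rho}{\kappa}\sqrt{\frac{\log(2nd)}{d}}.$$

*Proof.* The first inequality is clear. For the second, take the kernel of Proposition 1 for the at most $2n$ vectors of Lemma 1. For $\rho>\rho_\infty$, choose a feasible rule with worst-case gap at most $\rho$, and let $x^w$ be its values on $\mathcal S$. The rule (1) has degree $d$. Apply Lemma 1 and let $\rho\downarrow\rho_\infty$. □

**Remark 1.** Suppose that all $t_j=m$ and that $\kappa$ is fixed. For $\varepsilon\in(0,1/2]$, Theorem 1 gives a feasible rule of degree $O(\varepsilon^{-2}\log(n/\varepsilon))$ whose gap is at most $\varepsilon\bar\rho$ in every scenario. If $x^*$ solves the LCP in scenario $u$, then

$$(x(u)-x^*)^\top M(x(u)-x^*)\le g(x(u);u)\le\varepsilon\bar\rho.$$

For positive definite $M$, the rule thus approximates the true equilibrium uniformly on $\mathcal U$.

### 3.4. A finite counterpart

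For a finite set $\mathcal S\subseteq\mathcal U$, consider the convex quadratically constrained problem

$$\begin{aligned}\min_{\rho,\,(x^w)}\quad&\rho\\ \text{s.t.}\quad&x^w\in\mathcal X(w),\quad g(x^w;w)\le\rho,&&w\in\mathcal S,\\ &x^w_j=x^{w'}_j,&&j\in[n],\ w,w'\in\mathcal S\text{ with }w_t=w'_t\text{ for all }t\le t_j.\end{aligned}\tag{6}$$

In operation counts, we allow real arithmetic, comparisons, rounding, square roots, exponentials, and logarithms.

**Theorem 2.** *Under the assumptions of Theorem 1, for every integer $k\ge1$ there is a set $\mathcal S$ with $|\mathcal S|\le(3m^2k)^{9k}$ and the following properties. The optimal value of (6) is at most $\rho_\infty$. Every feasible point of (6) with value $\rho$ yields, by (1), a feasible rule with worst-case gap at most*

$$\rho+\frac{C\bar\rho}{\kappa}\sqrt{\frac{\log(2nk)}{k}}.$$

*Given $\bar x$ and $\kappa$, setting up (6) and evaluating this rule take $(2mk)^{O(k)}n^{O(1)}$ operations.*

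*Proof.* Every feasible rule restricts to a feasible point of (6), which proves the bound on the optimal value.

We define an observation scheme on $I:=W$. Let

$$\pi(\zeta):=\min\Bigl\{1,\ k\sum_\beta\beta(\zeta)\Bigr\}.$$

The observation is $\omega=\zeta$ with probability $\pi(\zeta)$, and $\omega=0$ otherwise. Set $\hat f_t(\omega):=f_t(\omega)/\pi(\omega)$ if $\omega\ne0$ and either $\pi(\omega)=1$ or $\lambda|f_t(\omega)|\le\pi(\omega)$. In all other cases, set $\hat f_t(\omega):=0$.

To verify (3), write $\phi:=f_t(\zeta)$ and $\pi:=\pi(\zeta)$. If $\pi\in\{0,1\}$, the estimate is exact. So let $0<\pi<1$. For both types of features, we then have $\phi^2/\pi\le v_{f,t}(\zeta)/k$. If $\lambda|\phi|\le\pi$, then

$$\mathbb E\,e^{\lambda\hat f_t}=1-\pi+\pi e^{\lambda\phi/\pi}\le1+\lambda\phi+\lambda^2\phi^2/\pi.$$

If $\lambda|\phi|>\pi$, then $\hat f_t=0$ and $\lambda|\phi|\le\lambda^2\phi^2/\pi$. In either case,

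$$\mathbb E\,e^{\lambda(\hat f_t-\phi)}\le e^{\lambda^2\phi^2/\pi}\le e^{\lambda\gamma v_{f,t}(\zeta)}.$$

The kernel now works as follows. Round $u$ toward zero to $W^m$ and observe its entries independently. After $9k$ nonzero observations, replace all further ones by zero. Then apply the map of Lemma 2. All these steps are nonanticipative.

The expected number of nonzero observations is at most $3k$, so the replacement matters with probability at most $e^{-3k}$. The error is thus at most $1/k+28\gamma+2e^{-3k}\le30\gamma$, and Lemma 1 gives the claimed gap.

A nonzero observation is described by one of $2m^2k$ pairs of a position and a value. Hence, there are at most $(3m^2k)^{9k}$ observation sequences. Running the map of Lemma 2 on all of them produces $\mathcal S$. Summing their probabilities, which are explicit products, produces $p_w(u)$. □

For fixed $\varepsilon$ and $\kappa$, an error of $\varepsilon\bar\rho$ is reached with $k=O(\log 2n)$. The counterpart then has quasi-polynomial size even if every parameter forms a stage of its own. The same is true for the nonconvex set, with a weaker dependence on $\varepsilon$.

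**Corollary 1.** *Theorem 2 holds for $\mathring{\mathcal U}^2_\Gamma$ if the square root in the error bound is replaced by a fourth root.*

*Proof.* Use the budget functions $\zeta^2$, $\zeta^\pm/\sqrt\Gamma$, and $\mathbf 1[\zeta\ne0]/\Gamma$. Here, $r(a)$ is the Euclidean norm of the $\Gamma$ entries of $a$ that are largest in absolute value. All other entries are at most $r(a)/\sqrt\Gamma$ in absolute value. So $a^\top u/r(a)$ is again a sum of three features. The bound $14N$ on the number of features and the bound $3k$ on the expected number of nonzero observations remain valid, and so does (4).

On $\mathcal E$, we therefore have $\|z\|_2^2\le1+5\gamma\le2$, and $z$ has at most $\Gamma+\lfloor5\gamma\Gamma\rfloor$ nonzero entries. Call $z_t$ small if $0<|z_t|\le\sqrt{2/\Gamma}$. At most $\Gamma$ nonzero entries are not small.

Before scaling $z$ in the proof of Lemma 2, set its first $\lfloor5\gamma\Gamma\rfloor$ small entries to zero, or all of them if there are fewer. This step is nonanticipative. On $\mathcal E$, it leaves at most $\Gamma$ nonzero entries, and the removed part lies in $\sqrt{10\gamma}\,\mathring{\mathcal U}^2_\Gamma$. The error thus grows by at most $\sqrt{10\gamma}$. The other steps, including Lemma 1, do not use convexity of $\mathcal U$. □

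Next, consider the multistage robust linear problem

$$\inf_{y(\cdot)\text{ nonanticipative}}\Bigl\{\sup_{u\in\mathcal U}c^\top y(u):\ Ay(u)\ge b(u)\text{ for all }u\in\mathcal U\Bigr\}\tag{7}$$

with $n$ constraints, an arbitrary fixed matrix $A$, and an affine function $b$.

**Corollary 2.** *Let $\mathcal U$ be $\mathcal U^2$ or $\mathcal U^2_\Gamma$, and let (7) have the finite value $V_\infty$. Suppose that a nonanticipative affine rule is feasible on $(1+\kappa)\mathcal U$, where $0<\kappa\le1$, and has worst-case cost $\bar V$ on that set. Then the infimum $V_d$ over rules of degree $d$ satisfies*

$$V_d-V_\infty\le\frac C\kappa\sqrt{\frac{\log(2nd)}d}\,(\bar V-V_\infty).$$

*A feasible rule with the same guarantee is obtained from a linear problem on at most $(3m^2d)^{9d}$ scenarios.*

*Proof.* Add a here-and-now variable $V$ and the constraint $V\ge c^\top y$, and extend the affine rule by $V=\bar V$. Let $\mathcal A$ consist of the nonzero gradients of its $n+1$ slacks with respect to $u$. The feasibility argument of Lemma 1 applies to each of these linear inequalities. If the scenario solutions have the value $V$, then the rule (1) has the value $V+\theta(\bar V-V)$. Now use the kernels of Proposition 1 and Theorem 2. □

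## 4. Lower bounds

All instances in this section come from linear problems

$$h(u):=\min\{y_1: Ay\ge b(u),\ y\ge0\}.$$

Their optimality conditions form an LCP in the primal and dual variables $x=(y,\psi)$, with

$$M=\begin{bmatrix}0&-A^\top\\A&0\end{bmatrix},\qquad q(u)=\begin{pmatrix}e_1\\-b(u)\end{pmatrix},\qquad g(x;u)=y_1-\psi^\top b(u).$$

The matrix is skew-symmetric and hence positive semidefinite. By weak duality,

$$0\le y_1-h(u)\le g(x;u)\qquad\text{for }x\in\mathcal X(u).\tag{8}$$

If $y$ is primal feasible, then $(y,0)\in\mathcal X(u)$ has gap $y_1$.

**Lemma 4.** *For every integer $B\ge1$, there are distributions $\mu^+$ and $\mu^-$ on $\{\pm1\}^{10B}$ whose supports are at Hamming distance at least $B$ from each other and whose marginals on any set of fewer than $B$ coordinates agree.*

*Proof.* The entropy bound for binomial sums gives $\Lambda:=\sum_{j<B}\binom{10B}j<2^{5B}$. An inclusion-maximal code with minimum distance at least $B$ has at least $2^{10B}/\Lambda>\Lambda$ words. Hence, some nonzero real function on this code is orthogonal to the $\Lambda$ multilinear monomials of degree below $B$. These include the constant, so the positive and negative parts of the function have equal mass. Normalize them to obtain $\mu^+$ and $\mu^-$. □

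**Theorem 3.** *Let $n$ be sufficiently large, let $B:=\lfloor(\log_2n)/20\rfloor$, and let $B\le d\le n^{1/4}$. There is an instance of order $n$ with skew-symmetric $M$, $\mathcal U=\mathcal U^2$, and all $t_j=m$ that satisfies Assumption 1 with $\kappa=1$ and $\bar\rho=2$, and for which*

$$\rho_\infty=0,\qquad\rho_d\ge\frac1{32}\,d^{-5/\log_2B}\sqrt{\frac Bd}.$$

*Proof.* Choose $L\ge2$ with $B^{L-1}\le d<B^L$. Let $B_\ell:=B$ for $\ell<L$, and let $B_L:=\lfloor d/B^{L-1}\rfloor+1\le B$. Put $D_\ell:=B_1\cdots B_\ell$ and $D_0:=1$, so that $d<D_L\le2d$. Let $m:=10^LD_L$, and let $\mu_\ell^\pm$ be the distributions of Lemma 4 for $B_\ell$.

We define functions $h_\ell^\pm$ and distributions $\nu_\ell^\pm$ in dimension $10^\ell D_\ell$ recursively. Let $h_0^\pm(z):=\pm z$, and let $\nu_0^\pm$ be the point mass at $\pm1$. For $\ell\ge1$, split $z$ into $10B_\ell$ equal blocks $z^j$ and set

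$$h_\ell^\pm(z):=\max\Bigl\{0,\ \max_{c\in\operatorname{supp}\mu_\ell^\pm}\frac1{10B_\ell}\sum_jh_{\ell-1}^{c_j}(z^j)\Bigr\}.$$

To draw from $\nu_\ell^\pm$, draw $c\sim\mu_\ell^\pm$ and then, independently, $z^j\sim\nu_{\ell-1}^{c_j}$. We claim the following two facts.

(a) For either sign $\sigma$, we have $h_\ell^\sigma=1$ and $h_\ell^{-\sigma}\le1-10^{-\ell}$ on the support of $\nu_\ell^\sigma$.

(b) The marginals of $\nu_\ell^+$ and $\nu_\ell^-$ on any set of fewer than $D_\ell$ coordinates agree.

Both hold for $\ell=0$, and we proceed by induction. For (a), the word $c$ that was drawn attains the largest possible value $1$. Every word in the opposite support differs from $c$ in at least a tenth of the positions, and each such position loses at least $10^{-(\ell-1)}$. For (b), fewer than $B_\ell$ blocks contain $D_{\ell-1}$ or more of the chosen coordinates. By induction, the marginal given $c$ depends only on the signs $c_j$ of these blocks. These signs have the same distribution under $\mu_\ell^+$ and $\mu_\ell^-$.

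The function $h:=\sqrt{10B}\,h_L^+$ is the value of a linear problem. It has two nonnegative variables, one per sign, for each block at each level $\ell\ge1$. A variable at level one is bounded below by the forms $c^\top u'/\sqrt{10B}$, where $u'$ is its block of parameters and $c$ ranges over the corresponding support. A variable at a higher level is bounded below by the corresponding averages of variables from the previous level.

The level-one forms have Euclidean norm one. So setting all primal variables to $2$ and $\psi=0$ is feasible on $2\mathcal U^2$. This gives $\kappa=1$, $\bar\rho=2$, and $\rho_\infty=0$.

There are at most $m/10$ blocks, each with two variables and at most $2^{10B}$ constraints. For $B\ge100$, we have $10^L\le10\sqrt d$ and thus $m\le20d^{3/2}\le\sqrt n$. The order of the LCP is therefore at most $m2^{10B}\le n$. We pad it with zero rows and columns to order $n$.

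Now take a feasible rule of degree $d$ with worst-case gap $\rho$. For $z\in\{\pm1\}^m$, the point $z/\sqrt m$ lies in $\mathcal U^2$, and $h(z/\sqrt m)=\sqrt{10B/m}\,h_L^+(z)$. By (b), the polynomial $y_1(z/\sqrt m)$ has the same expectation under $\nu_L^+$ and $\nu_L^-$. By (a) and (8), this forces

$$\rho\ge10^{-L}\sqrt{10B/m}\ge32^{-L}\sqrt{B/d}.$$

The claim follows from $L\le1+\log_2d/\log_2B$. □

If $d$ is at most a fixed power of $\log n$, the factor $d^{-5/\log_2B}$ is bounded below by a positive constant. In particular, for fixed small $\varepsilon$, $\kappa=1$, and large $n$, the degree needed for an error of $\varepsilon\bar\rho$ on $\mathcal U^2$ is $\Theta(\varepsilon^{-2}\log n)$ in the worst case.

We turn to running times. The Almost-Exponential Time Hypothesis (Almost-ETH) states that, for every $\alpha>0$, 3SAT on $s$ variables cannot be solved in time $O(2^{s^{1-\alpha}})$. Manurangsi (2026, Theorem 1) proves the following under this hypothesis. Given a graph on $m$ vertices and an integer $K$, no polynomial-time algorithm distinguishes the case that there is a $K$-clique from the case that every subgraph on $K$ vertices has edge density at most $2^{-\sqrt{\log_2m}}$.

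**Theorem 4.** *Assume Almost-ETH. For $\mathcal U^2_\Gamma$ with $\Gamma$ as part of the input, no polynomial-time algorithm computes $\rho_\infty$ up to an additive error of $\bar\rho/40$. This holds even for two stages, skew-symmetric $M$, and a given static $\bar x$ with $\kappa=1$.*

*Proof.* Let $E$ be the adjacency matrix of the graph, let $K\ge2$, and set $\Gamma:=\lceil\sqrt K\rceil$. Consider

$$h(u):=\min_{y,y'\ge0}\Bigl\{y_1:\ y_1\ge y_2+\frac1K\sum_iy'_i,\ \ y_2+y'_i\ge\frac{(Eu)_i}\Gamma\text{ for all }i\Bigr\}=\max_{|J|\le K}\frac{\mathbf 1_J^\top Eu}{K\Gamma}.$$

The point with $y_1=y_2=2$ and $y'=0$ is feasible on $2\mathcal U^2_\Gamma$, so $\bar\rho=2$. Let $y_1$ be the only here-and-now variable, and let all others see the whole of $u$. Then $\rho_\infty=\max_uh(u)$. Indeed, feasibility forces $y_1\ge\max_uh(u)$, the gap at $u=0$ equals $y_1$, and $\psi=0$ attains this bound.

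If $J$ is a $K$-clique, then $u=\mathbf 1_J/\sqrt K$ gives $\rho_\infty\ge(K-1)/(\sqrt K\,\Gamma)\ge1/4$.

In the other case, for large $m$, all subgraphs on $K$ vertices have density at most $1/400$. By averaging, so do all larger subgraphs. Fix $J$ with $|J|\le K$ and put $c:=E\mathbf 1_J/K\in[0,1]^m$. Let $T$ index the $K$ largest entries of $c$, and let $\mu$ be their mean. Counting the edges in $J\cup T$ gives $\mu\le1/100$. For $u\in\mathcal U^2_\Gamma$,

$$c^\top u\le\|c_T\|_2+\mu\Gamma\le\sqrt{K\mu}+\mu\Gamma\le0.11\,\Gamma.$$

Hence $\rho_\infty\le0.11$, and an additive error of $1/20$ separates the two cases. □

**Remark 2.** The following three examples, in which all $t_j=m$, show that the main assumptions of Theorem 1 cannot be dropped.

(a) *Boxes.* For $m=\Gamma$, the budgeted box is $[-1,1]^\Gamma$. Let $h(u)=\max\{0,u_1,\dots,u_\Gamma\}$, so that $n=\Gamma+1$, $\kappa=1$, and $\bar\rho=2$. By (8), a rule with gap at most $1/3$ approximates the OR function on $\{0,1\}^\Gamma$ within $1/3$. This requires degree $\Omega(\sqrt\Gamma)$ (Nisan and Szegedy, 1994). Thus boxes can require degree $\Omega(\sqrt n)$, whereas $O(\log n)$ suffices for ellipsoids.

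(b) *No enlargement.* Let $m=1$ and use the constraint $y_1\ge1-K(1-u)$ with $K\ge3$. The static choice $y_1=1$ is feasible on $[-1,1]$ with gap $1$. A rule with gap at most $1/3$ has $0\le y_1\le4/3$ and increases by at least $2/3$ on $[1-1/K,1]$. Polynomials of fixed degree with a common bound on $[0,1]$ have a common Lipschitz constant there. So the degree must tend to infinity with $K$.

(c) *Uncertain matrices.* Let $m=1$ and use the constraints $y_1+y_2\ge1$ and $Kuy_2\le1$. The matrix $M(u)$ is skew-symmetric, and $y=(1,0)$ is feasible for all real $u$ with gap $1$. We have $0\le h\le1$, $h(0)=0$, and $h(3/K)=2/3$. As in (b), a gap of $1/3$ requires a degree that tends to infinity with $K$.

## 5. Case study: Traffic equilibria with uncertain costs

Remark 2(c) excludes a general version of Theorem 1 for uncertain matrices. The kernel still applies to structured cases. We show this for traffic equilibria with uncertain cost slopes, the setting in which Krebs et al. (2022) found the static solutions difficult to interpret.

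Consider a network with arc set $A$ and fixed demands between origin-destination pairs. Let $\mathcal H\neq\emptyset$ be the set of nonnegative route flows that meet all demands. In this section, $h\in\mathcal H$ denotes a route flow and $f$ the induced arc flow. The arc costs are

$$c_a(f;u):=(1+u_a/2)\,s_af_a+c_a^0,\qquad s_a,c_a^0\ge0,\quad u\in\mathcal U\subseteq\mathbb R^A.$$

Thus, each slope may deviate by up to 50%. The total cost and the excess cost of $h$ are

$$T(h;u):=c(f;u)^\top f,\qquad G(h;u):=\max_{h'\in\mathcal H}c(f;u)^\top(f-f').$$

The excess cost is the sum of what the drivers could save by individually switching to a cheapest route. It equals the gap of the usual LCP formulation when the cost variables are set to the cheapest route costs.

**Theorem 5.** *Let $\mathcal U$ be $\mathcal U^2$ or $\mathcal U^2_\Gamma$. For every network with these costs and every $d\ge1$, there is a map $h:\mathcal U\to\mathcal H$ of degree $d$ with*

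$$G(h(u);u)\le C\sqrt{\frac{\log(2|A|d)}d}\;T(h(u);u)\qquad\text{for all }u\in\mathcal U.$$

*Proof.* Apply Proposition 1 to the $|A|$ unit vectors, so that $\|\cdot\|_{\mathcal A}=\|\cdot\|_\infty$. Let $\delta$ be the error of the kernel. For $w\in\mathcal S$, let $h^w$ be a Wardrop equilibrium of scenario $w$, and put $h(u):=\sum_wp_w(u)h^w\in\mathcal H$.

With $\Delta_w:=\|u-w\|_\infty$, we have

$$|c_a(f^w;u)-c_a(f^w;w)|\le\Delta_w\,c_a(f^w;w).$$

Since $G(h^w;w)=0$, this implies $G(h^w;u)\le2\Delta_wT(h^w;w)$.

For affine costs with nonnegative coefficients, an equilibrium costs at most $4/3$ times as much as any flow in $\mathcal H$ (Roughgarden and Tardos, 2002). Moreover, the costs of a fixed flow in two scenarios differ by a factor of at most $3$. Hence, $T(h^w;w)\le4\,T(h(u);u)$.

The function $G(\cdot\,;u)$ is a maximum of convex functions. Averaging over $w$ therefore gives $G(h(u);u)\le8\delta\,T(h(u);u)$. □

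Thus, a single flow formula of degree $O(\varepsilon^{-2}\log(|A|/\varepsilon))$ meets all demands exactly. In every scenario, the average saving available to a driver is at most an $\varepsilon$-fraction of the average travel cost. The number of routes does not enter the bound.

## 6. Conclusion

For monotone LCPs with ellipsoidal uncertainty in the vector, we determined how much adjustability removes the avoidable part of the worst-case gap. Given an affine rule that is feasible with a fixed margin, logarithmic degree reaches any fixed accuracy relative to the gap of that rule, and it is necessary in the worst case for small errors. The resulting rules are feasible in every scenario and respect the order in which information arrives. The same accuracy can be reached and certified by a convex problem of quasi-polynomial size.

Some questions are not settled here. Our constants are large, and we do not prove that the sum-of-squares relaxations of Bertsimas et al. (2011) find rules of the quality guaranteed by Theorem 1. Theorem 4 uses the budget and says nothing about polynomial-time schemes for $\mathcal U^2$. Finally, it would be useful to know which classes of uncertain matrices, beyond that of Section 5, admit rules of logarithmic degree.
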